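# The Optimal Rate of Dynamic Non-Bayesian Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly faces a decision problem with at most $n$ actions and $n$ states. The payoffs are unknown to him, Nature selects the states in an arbitrary way, and each state is revealed only after he has acted. Monderer and Tennenholtz (1997) showed that, with probability $1-\delta$, he can attain the competitive ratio in all but a $\delta$ fraction of the stages once $O(n^3\delta^{-2}\ln(n/\delta))$ stages have passed. We determine the number of stages required up to an absolute constant factor. For all $n\ge2$ and all $\delta$ below an absolute constant, it is

$$\Theta\left(\frac{n^{3/2}}{\delta^2}+\frac{n\ln(1+\delta n)}{\delta^3}+\frac{n\ln(1/\delta)}{\delta^2}\right).$$

For fixed $\delta$ this is $\Theta(n^{3/2})$, so the agent can meet the criterion having seen only a vanishing fraction of the payoff table. The upper bound comes from a strategy that limits the probability of each action by a slowly increasing quota. A version of this strategy attains the rate for all $\delta$ simultaneously. The lower bound applies to every strategy.

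## 1. Introduction

An agent who has no probabilistic model of his environment can still judge an action by comparing its payoff with the best payoff available in the same state. The competitive ratio criterion asks for an action whose worst such ratio is as small as possible. When the payoffs are known, finding this action is a simple calculation. When they must be learned through repeated play, one has to ask how long the learning takes.

Consider a courier who picks a route every morning. In the evening he learns what the traffic conditions were and what he earned, but not what the other routes would have paid. He faces two difficulties. First, he cannot recognize a poor choice until he has tried both it and a much better route under the same conditions, and he does not control when those conditions recur. Second, he does not know what ratio he ought to be satisfied with, since this depends on the whole payoff table.

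Monderer and Tennenholtz (1997) modeled this situation as a repeated game against Nature with perfect monitoring. Their main theorem gives a strategy that, with probability at least $1-\delta$, attains the competitive ratio in at least $(1-\delta)T$ of the first $T$ stages, for every $T\ge K$. Their $K$ is of order $n^3\delta^{-2}\ln(n/\delta)$. We know of no later improvement of this bound, and of no lower bound on the rate.

We show that the smallest possible $K$ is of order

$$R(n,\delta)=\frac n{\delta^2}\left(\sqrt n+\frac{\ln(1+\delta n)}{\delta}+\ln\frac1\delta\right).$$

This improves the earlier bound by a factor of order at least $n$ for every $\delta$, and by a factor of order $n^{3/2}\ln n$ for fixed $\delta$. There are four regimes.

| Range of $\delta$ | Order of $R(n,\delta)$ |
|---|---|
| $\delta\ge(\ln n)/\sqrt n$ | $n^{3/2}/\delta^2$ |
| $1/n\le\delta\le(\ln n)/\sqrt n$ | $n\ln(1+\delta n)/\delta^3$ |
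| $e^{-n}\le\delta\le1/n$ | $n^2/\delta^2$ |
| $\delta\le e^{-n}$ | $n\ln(1/\delta)/\delta^2$ |

Section 2 describes the model. Section 3 presents the strategy and proves the upper bound. Section 4 gives three examples, one for each term of $R$, which show that no strategy is faster. Section 5 relates the results to other work.

## 2. Preliminaries

Let $A$ and $S$ be finite sets of *actions* and *states*, let $n=\max(|A|,|S|)$, and let $u:A\times S\to(0,\infty)$ be a payoff function. Put

$$c(a,s)=\frac{\max_{b\in A}u(b,s)}{u(a,s)},\qquad c(a)=\max_{s\in S}c(a,s),\qquad CR=\min_{a\in A}c(a).$$

The number $CR$ is the *competitive ratio*.

The agent knows $A$ and $S$ but not $u$. At stage $t=1,2,\dots$ he selects $A_t$ and Nature selects $S_t$, independently given the past. He then observes $S_t$ and $u(A_t,S_t)$. A strategy $F$ of the agent maps his past actions and observations to a distribution on $A$. A strategy $G$ of Nature maps past actions and states to a distribution on $S$, and may depend on $u$.

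Stage $t$ is an *error* if $c(A_t,S_t)>CR$. Let $\mathrm{Err}_T$ be the number of errors in the first $T$ stages. Following Monderer and Tennenholtz, we call $F$ *$\delta$-optimal from stage $K$* if for every $u$ and every $G$,

$$P(\mathrm{Err}_T\le\delta T\ \text{ for every }T\ge K)\ge1-\delta.\tag{1}$$

We treat general strategies $G$ directly. We do not use their reduction to fixed sequences of states, because conditioning on future states can change the distribution of the agent's randomization when Nature reacts to his actions.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a function $f$ on $A$ and $X\subseteq A$ we write $f(X)=\sum_{a\in X}f(a)$. We close the section with a standard form of the Chernoff bound.

**Lemma 2.1:** *Let $(\mathcal F_t)$ be a filtration, let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $x_t=E[X_t\mid\mathcal F_t]$. For every $T$ and $\lambda>0$, each of the inequalities*

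$$\sum_{t\le T}X_t\le2\sum_{t\le T}x_t+\lambda,\qquad\sum_{t\le T}x_t\le2\sum_{t\le T}X_t+2\lambda$$

*fails with probability at most $e^{-\lambda}$.*

**Proof:** By convexity, $E[e^{X_t}\mid\mathcal F_t]\le1+(e-1)x_t\le e^{2x_t}$ and $E[e^{-X_t}\mid\mathcal F_t]\le1-(1-e^{-1})x_t\le e^{-x_t/2}$. Hence $\exp\sum(X_t-2x_t)$ and $\exp\sum(x_t/2-X_t)$ have expectation at most 1. Apply Markov's inequality. □

## 3. The Quota Strategy

We begin with the idea behind the main result. Like Monderer and Tennenholtz, we rank the actions by the worst ratio observed so far and occasionally explore at random. Their agent otherwise plays a top-ranked action. Ours gives each action a *quota*, and hands out probability down the ranking without exceeding any quota. Many actions are then tried in the same state, so one discovery of a high payoff in that state discredits many of them at once.

The risk is that probability reaches actions that are already discredited, which the agent cannot identify because he does not know $CR$. But this happens only when an optimal action has received its full quota. We therefore raise a quota once it has been filled often enough. The speed at which quotas rise balances the two effects.

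**Theorem 3.1:** *For every dynamic decision problem with perfect monitoring and every $0<\delta<1$, there is a strategy that is $\delta$-optimal from stage $K=O(R(n,\delta))$.*

**Proof:** We may assume $|A|=n$. Otherwise the agent adds copies of an action, which changes neither $CR$ nor the errors. (By Kuhn's theorem, a strategy that privately remembers which copy was used is equivalent to a strategy as defined above.)

*The strategy.* Fix an integer $L\ge4$ and put

$$Q=\sqrt n+L\ln(1+n/L)+\ln L,\qquad B=\lceil nLQ\rceil,\qquad K_L=LB.$$

Let $J$ be the least nonnegative integer with $4^JL\ge n$, and put

$$\omega_j=4^{j-J}\quad(0\le j\le J),\qquad H_j=\lceil B(2^{-j}+1/J)\rceil\quad(0\le j<J).$$

Every action has a *grade* in $\{0,\dots,J\}$, initially 0. If $a$ has grade $j$ at stage $t$, its quota is $w_t(a)=\omega_j$. The quotas sum to at least 1: either $J=0$ and $\omega_0=1$, or $n\omega_0>L/4\ge1$.

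Let $\hat c_t(a)$ be the largest ratio $u(b,s)/u(a,s)$ such that both $(a,s)$ and $(b,s)$ occurred before stage $t$, and let it be 1 if there is no such ratio. At stage $t$ the strategy $F_L$ acts as follows.

1. List the actions in increasing order of $\hat c_t$, breaking ties by a fixed order.
2. Go down the list, giving each action the smaller of its quota and the probability not yet given out. This defines a distribution $q_t\le w_t$.
3. With probability $1/L$, *explore*: draw $A_t$ uniformly from $A$. Otherwise *exploit*: draw $A_t$ from $q_t$.
4. Award a point to every action $a$ of grade less than $J$ with $q_t(a)=w_t(a)$. An action that has earned $H_j$ points in grade $j$ moves to grade $j+1$.

We will show that there is an absolute constant $C$ such that, for all $u$ and $G$ and every integer $T=\theta K_L$ with $\theta\ge1$,

$$P(\mathrm{Err}_T>C\theta B)\le5L^{-\theta}.\tag{2}$$

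Fix $u$, $G$ and $T$, and put $\lambda=\theta\ln L$. Note that $T/L=\theta B$ and $\lambda\le\theta Q$. Sums over $t$ range from 1 to $T$. Let $\mathcal F_t$ be generated by $S_t$ and everything before stage $t$, including the agent's coin tosses. We will discard five events, each of probability at most $e^{-\lambda}=L^{-\theta}$.

*The size of the quotas.* Let $m_j$ be the number of actions whose grade at stage $T$ is at least $j$. Then $m_0\omega_0\le L$.

Suppose $J\ge1$. An action that reached grade $j\ge1$ received total probability at least $H_{j-1}\omega_{j-1}$ from the distributions $q_t$ while in grade $j-1$. Thus $\sum_{j\ge1}m_jH_{j-1}\omega_{j-1}\le T$, which gives

$$\sum_{j\ge1}m_j\omega_j(2^{-j}+1/J)\le4\theta L.$$

Since $1\le4^{J-1}<n/L$, we also have $(J+1)L\le4L\ln(1+n/L)\le4Q$. Consequently, on every path,

$$\sum_{j\ge0}m_j\omega_j2^{-j}\le5\theta L,\qquad w_T(A)\le\sum_{j\ge0}m_j\omega_j\le W:=16\theta Q.\tag{3}$$

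If $J=0$, then $n\le L$ and $n\le2Q$, so (3) holds in this case too.

*Exploration and dead actions.* By Lemma 2.1, outside one discarded event there are at most $2T/L+\lambda=O(\theta B)$ exploration stages.

Call $a$ *alive* at stage $t$ if $\hat c_t(a)\le CR$, and *dead* otherwise. The sets $V_t$ of living actions decrease with $t$. An action $a^*$ with $c(a^*)=CR$ is always alive, since $\hat c_t\le c$.

If $q_t$ gives positive probability to a dead action, then $a^*$, which precedes it in the list, receives its full quota, and that quota is less than 1. Hence $a^*$ earns a point. This happens at most $\sum_{j<J}H_j\le3B+J=O(B)$ times.

It remains to count the errors made while exploiting with a living action. Call such an error *repeated* if the pair $(A_t,S_t)$ has occurred before, and *new* otherwise.

*Repeated errors.* Define

$$U_t=\{a\in V_t:\ c(a,S_t)>CR\text{ and }(a,S_t)\text{ occurred before stage }t\}.$$

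For each state $s$ fix an action $b(s)$ that maximizes $u(\cdot,s)$, and let $I_t$ be the indicator of $A_t=b(S_t)$. If $I_t=1$, every action in $U_t$ is dead at stage $t+1$. So the sets $U_t$ with $I_t=1$ are pairwise disjoint.

Exploration gives $E[I_t\mid\mathcal F_t]\ge1/(nL)$. Suppose that $y_t\in[0,\bar y]$ is $\mathcal F_t$-measurable and that $\sum y_tI_t\le Y$ on every path. Lemma 2.1, applied to $y_tI_t/\bar y$, shows that with probability at least $1-e^{-\lambda}$,

$$\sum_ty_t\le2nL(Y+\bar y\lambda).\tag{4}$$

Take $y_t=q_t(U_t)$. By disjointness and (3) we may use $Y=W$ and $\bar y=1$, which gives $\sum q_t(U_t)=O(\theta B)$. Given $\mathcal F_t$, a repeated error has probability at most $q_t(U_t)$. By Lemma 2.1 again, there are $O(\theta B)$ repeated errors outside two discarded events.

*New errors.* If $J=0$, there are at most $n^2\le B$ new errors and (2) follows. Assume from now on that $J\ge1$.

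For each state $s$, divide the stages $t\le T$ with $S_t=s$ into consecutive *chunks* of $L$ stages, the last of which may be incomplete. Put

$$r_j=\lceil2^{-j}\sqrt n/L\rceil.$$

Consider a new error in chunk $i$ of state $s$, made with an action whose grade at that time is $j$. We say that the error has grade $j$. Call it *long* if chunk $i+r_j+1$ of $s$ exists and the action is alive at the first stage of that chunk. Otherwise call it *short*.

*Long errors.* Define $y_t$ as a sum over the earlier new errors at state $S_t$. An error of grade $j$ contributes $1/(Lr_j)$ if its action is alive at stage $t$ and $t$ lies in one of the $r_j$ chunks following the chunk of the error. Otherwise it contributes 0. Then $y_t$ is $\mathcal F_t$-measurable, and every long error contributes 1 to $\sum y_t$.

At most $Lr_j$ errors of grade $j$ contribute to a given $y_t$, so $y_t\le J+1$. The actions of the contributing errors are distinct members of $U_t$. Therefore each action contributes at most once to $\sum y_tI_t$. Using (3) and $4^J<4n/L$, we get

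$$\sum_ty_tI_t\le\sum_j\frac{m_j}{Lr_j}\le\frac1{\sqrt n}\sum_jm_j2^j=\frac{4^J}{\sqrt n}\sum_jm_j\omega_j2^{-j}\le20\theta\sqrt n.$$

Moreover $(J+1)\lambda\le\theta(J+1)L\le4\theta Q$. By (4), there are $O(\theta B)$ long errors outside one discarded event.

*Short errors.* Whether an error is short depends on later choices of Nature, made after it has seen the error. We handle this by describing the relevant part of the future with few bits and taking a union bound.

Define the *era* of stage $t$ to be $\lfloor L\,w_T(A\setminus V_t)\rfloor$. It is nondecreasing in $t$ and lies in $\{0,\dots,\Gamma\}$, where $\Gamma=\lfloor LW\rfloor$. Let $V_g^+$ and $V_g^-$ be the sets of living actions at the first and last stages of era $g$, both empty if that era does not occur. If $t$ is in era $g$, then

$$V_g^-\subseteq V_t\subseteq V_g^+,\qquad w_T(V_g^+\setminus V_g^-)<1/L.\tag{5}$$

Let $g(s,i)$ be the era of the first stage of chunk $i$ of $s$. The *sketch* of a path consists of all the sets $V_g^\pm$ and all the lists $(g(s,i))_i$.

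There are at most $4^{n(\Gamma+1)}$ choices for the sets. The lists are nondecreasing, so they are determined by how many chunks of each state begin in each era. These are at most $n(\Gamma+1)$ nonnegative integers with sum at most $T/L+n$, which leaves at most $2^{n(\Gamma+1)+T/L+n}$ choices. The number $N$ of possible sketches therefore satisfies

$$\ln N=O(nLW+T/L+n)=O(\theta B).\tag{6}$$

Fix a possible sketch $\sigma$. If $t$ lies in chunk $i$ of $s=S_t$, let $D_t^\sigma$ be the set of actions $a$ such that

$$a\in V^+_{g(s,i)}\setminus V^-_{g(s,\,i+r_j+1)},\qquad\text{where }j\text{ is the grade of }a\text{ at stage }t.$$

Here the sets and eras are read from $\sigma$, and a set indexed by a chunk missing from $\sigma$ is empty. Since $\sigma$ is fixed, $D_t^\sigma$ is $\mathcal F_t$-measurable. Apply Lemma 2.1 to each $\sigma$, with $\lambda+\ln N$ in place of $\lambda$. Outside one discarded event, for every $\sigma$ the number of exploitation stages with $A_t\in D_t^\sigma$ is at most

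$$2\sum_tw_t(D_t^\sigma)+\lambda+\ln N.\tag{7}$$

Now let $\sigma$ be the sketch of the realized path. By (5), every short error has $A_t\in D_t^\sigma$, so it suffices to bound the sum in (7).

For given $a$ and $s$, the indices $i$ with $a\in V^-_{g(s,i)}$ form an initial segment $\{1,\dots,x\}$, possibly empty. Suppose that $a\in D_t^\sigma$, that $t$ is in chunk $i$ of $s$, and that $a$ has grade $j$ at stage $t$. There are two cases.

- If $i>x$, then $a\in V^+_{g(s,i)}\setminus V^-_{g(s,i)}$. By (5) and $w_t\le w_T$, all such actions together contribute less than $1/L$ at stage $t$.
- If $i\le x$, then $x-r_j\le i\le x$. For each $a$, $s$ and $j$, this happens in at most $L(r_j+1)\le2^{-j}\sqrt n+2L$ stages, each contributing $\omega_j$.

By (3),

$$\sum_tw_t(D_t^\sigma)\le\frac TL+n\sum_jm_j\omega_j(2^{-j}\sqrt n+2L)\le\theta B+5\theta Ln^{3/2}+2nLW=O(\theta B).$$

With (6) and (7), this shows that there are $O(\theta B)$ short errors. All errors have now been counted, and (2) is proved.

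*Conclusion.* Take $L=\lceil\max(2C,4)/\delta\rceil$ and apply (2) with $\theta=2^i$ for all $i\ge1$. The failure probabilities sum to at most $10/L^2\le\delta$. Suppose no failure occurs. Given $T\ge K_L$, choose $i\ge1$ with $2^{i-1}K_L\le T\le2^iK_L$. Then

$$\mathrm{Err}_T\le C2^iB\le2CT/L\le\delta T.$$

Finally, $K_L=O(nL^2Q)=O(R(n,\delta))$. □

The strategy just constructed depends on $\delta$. Monderer and Tennenholtz (1997, Corollary 3.2) removed this dependence, without stating a rate, by running increasingly accurate strategies one after another. Thanks to the tail bound (2), their device loses only a constant factor here.

**Corollary 3.2:** *Every dynamic decision problem with perfect monitoring has a single strategy that, for every $0<\delta<1$, is $\delta$-optimal from stage $O(R(n,\delta))$.*

**Proof:** Let $B_i$ be the value of $B$ for $L=2^i$. In phase $i=2,3,\dots$, run $F_{2^i}$ afresh for $\ell_i=2^iB_i$ stages. Doubling $L$ multiplies $Q$ by a factor between 1 and 2. Hence $B_i\le2\cdot2^{i-I}B_I$ for $i\le I$, and $\ell_I\le16\ell_{I-1}$.

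Fix $I\ge3$ and $2\le i\le I$. Condition on the earlier phases, and apply (2) with $\theta=1+I-i$ to any continuation of phase $i$. The probability that this phase contains more than $C(1+I-i)B_i$ errors is at most

$$5\cdot2^{-i(1+I-i)}\le5\cdot2^{-I}2^{-(I-i)}.$$

Summing over $i$, phases $2,\dots,I$ contain at most $8CB_I$ errors, except with probability $10\cdot2^{-I}$. Every stage $T$ in phase $I$ satisfies $T\ge\ell_I/16$, and so in that case $\mathrm{Err}_T\le128C\,2^{-I}T$.

Let $I_0\ge3$ be the least integer with $\max(128C,20)2^{-I_0}\le\delta$. A union bound over $I\ge I_0$ gives (1), with $K$ the first stage of phase $I_0$. This stage is $O(\ell_{I_0})=O(R(n,\delta))$. □

## 4. Lower Bounds

We now show that each of the three terms of $R$ is necessary.

**Theorem 4.1:** *Let $|A|=|S|=n\ge2$ and $0<\delta\le2^{-13}$. If a strategy is $\delta$-optimal from stage $K$, then $K=\Omega(R(n,\delta))$.*

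A strategy that is $\delta$-optimal from a stage $K\le T$ satisfies, for all $u$ and $G$,

$$P(\mathrm{Err}_T>\delta T)\le\delta,\qquad\text{and hence}\qquad E[\mathrm{Err}_T]\le2\delta T.\tag{8}$$

These inequalities persist when $(u,G)$ is drawn at random before play begins. In each example below we specify $T$, assume that some strategy satisfies (8), and reach a contradiction. Throughout, $p=128\delta\le1/64$.

### Example 1 (The term $n\delta^{-2}\ln(1/\delta)$)

Let $A=S=\{1,\dots,n\}$ and $T=\lfloor n\ln(1/\delta)/(32p\delta)\rfloor$. Note that $\delta T\ge\ln(1/\delta)\ge1$. For $a,s>1$ put

$$u_0(1,1)=1,\qquad u_0(a,1)=\tfrac13,\qquad u_0(1,s)=\tfrac12,\qquad u_0(a,s)=1.$$

Let $u_1$ agree with $u_0$, except that $u_1(s,s)=2$ for $s>1$. Under $u_0$ we have $CR=2$, and the errors are the pairs $(a,1)$ with $a>1$. Under $u_1$ we have $CR=3$, and the errors are the pairs $(1,s)$ with $s>1$.

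At each stage Nature independently selects state 1 with probability $1-p$, and each other state with probability $p/(n-1)$. Call stage $t$ a *hit* if $A_t=S_t>1$. Let $\mathcal H$ be the event that there is no hit by stage $T$. Plays in $\mathcal H$ have the same probability under $u_0$ and $u_1$.

Whatever the agent does, each stage is an error for one of the two payoff functions with conditional probability at least $p$. By Lemma 2.1, the number of such stages is at least $pT/2-\delta T>2\delta T$, except with probability $e^{-\delta T}\le\delta$. Applying (8) to both functions gives $P(\mathcal H)\le3\delta$.

Now work under $u_0$, and consider the stages that are either hits or errors. Given the past and the agent's action, such a stage is a hit with probability

$$\varphi=\frac{p/(n-1)}{p/(n-1)+1-p}\le\frac{4p}n.$$

So with probability at least $(1-\varphi)^{\delta T+1}$, no hit occurs among the first $\lfloor\delta T\rfloor+1$ such stages. If in addition $\mathrm{Err}_T\le\delta T$, then $\mathcal H$ holds. Therefore

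$$P(\mathcal H)\ge e^{-16p\delta T/n}-\delta\ge\sqrt\delta-\delta>3\delta,$$

a contradiction. □

The remaining two examples share a family of payoff functions. In both we assume $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.

Let $d=\lfloor n/2\rfloor$. Actions $1,\dots,d$ are *candidates*, and the others are *probes*. An action is *above $i$* if it is a probe or a candidate greater than $i$. There is a base state $s_0$, and there are $n-1$ *test states*. Each test state is either *armed* or unarmed, has one probe as its *key*, and has a set of *low* candidates contained in $\{1,\dots,d-1\}$. The payoffs are as follows.

| Action | At $s_0$ | At a test state |
|---|---|---|
| Candidate 1 | $1$ | $1/2$ if low, otherwise $1$ |
| Candidate $i\ge2$ | $1/(2+i/d)$ | $1/2$ if low, otherwise $1$ |
| Probe | $1/4$ | $2$ if it is the key and the state is armed, otherwise $1/4$ |

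The best payoff is 2 at armed states and 1 elsewhere. This gives two properties.

**(P1)** If candidate $i$ is low at no armed state, then $CR\le c(i)\le2+i/d$, and every action above $i$ is an error at $s_0$. This always applies to $i=d$.

**(P2)** A low candidate at an armed state has ratio 4, and is an error.

A *hit* now means that the key of the current test state is played. Nature will always select $s_0$ with conditional probability at least $1-p$. Since probes are errors at $s_0$, (8) implies

$$E[\text{number of stages }t\le T\text{ at which a probe is played}]\le4\delta T.\tag{9}$$

### Example 2 (The term $n\delta^{-3}\ln(1+\delta n)$)

If $\delta n\ge4$, put $h=\lfloor\log_4(\delta n)\rfloor$ and $k=\lfloor h/(9\delta)\rfloor$. Otherwise put $h=1$ and $k=\lfloor n/36\rfloor$. In both cases

$$k2^h\le d-1,\qquad8\delta k<h\le k/2,\qquad k=\Omega(\ln(1+\delta n)/\delta).$$

There are $k$ rounds, each of $T_0=\lfloor n/(2048p\delta)\rfloor$ stages, and $T=kT_0$. At each stage of round $j$, Nature independently selects the test state $s_j$ with probability $p$, and $s_0$ otherwise. The keys are independent and uniform. Unused test states are unarmed and have no low candidates.

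We fix the low sets and the armed states by induction, before play begins, using the agent's strategy. Start with a list of $k$ consecutive intervals of length $2^h$ that partition $\{1,\dots,k2^h\}$. At step $j$, let $x_j$ be the largest element of the leftmost interval, and let the low set of $s_j$ be $\{1,\dots,x_j\}$.

Let $\mu_j$ be the expected number of stages of round $j$ in which the agent would play above $x_j$ if $s_j$ were unarmed. This expectation includes the random keys, and does not depend on the choices made for later states.

- If $\mu_j\ge T_0/2$, leave $s_j$ unarmed and replace the leftmost interval by its two halves.
- If $\mu_j<T_0/2$, arm $s_j$ and delete the leftmost interval.

*No interval of length 2 is split.* Suppose $\{i,i+1\}$ is the first to be split. Stop the construction there and leave all later states unarmed. All deleted intervals lie to the left of $i$, so (P1) applies to $i$. In $h$ rounds an interval containing $i$ was split. In each of them the agent plays above $i$ at least $T_0/2$ times in expectation. Hence $E[\mathrm{Err}_T]\ge hT_0/4>2\delta T$, contrary to (8).

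*At least $k/4$ states are armed.* By induction, the intervals shorter than $2^h$ lie at the left end of the list, and their lengths increase strictly, except that the first two may be equal. There are therefore at most $h$ of them, and the list never has more than $k+h$ members. So splits exceed deletions by at most $h$, and there are at least $(k-h)/2\ge k/4$ deletions.

*Armed rounds produce errors.* Let $s_j$ be armed, let $\pi_j$ be the probability of a hit in round $j$, and let $\nu_j$ be the number of times a probe is played at $s_j$. Couple the actual play with the play in which $s_j$ is unarmed, so that the two agree until the first hit at $s_j$. Since $\mu_j<T_0/2$, the agent plays low candidates at least $(1/2-\pi_j)T_0$ times in expectation during the actual round.

In the unarmed version, play is independent of the key of $s_j$. As there are at least $n/2$ probes, the first $\lfloor n/16\rfloor$ probes played at $s_j$ include the key with probability at most $1/8$. A later hit requires $\nu_j>n/16$. Thus $\pi_j\le1/8+16E[\nu_j]/n$.

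By (9), $\sum_jE[\nu_j]\le4p\delta T$. Using (P2),

$$E[\mathrm{Err}_T]\ge pT_0\sum_{j\text{ armed}}\left(\frac12-\pi_j\right)\ge pT_0\left(\frac{3k}{32}-\frac{64p\delta kT_0}n\right)\ge\frac{pT}{16}=8\delta T.$$

This contradicts (8). □

### Example 3 (The term $n^{3/2}\delta^{-2}$)

Let $\kappa=10^{-3}$ and $T=\lfloor\kappa n^{3/2}/(p\delta)\rfloor$. Draw the keys uniformly, arm each test state with probability $1/2$, and make each candidate $i<d$ low at each test state with probability $1/2$, all independently.

A test state is *open* until a hit occurs at it. At each stage, with probability $p$, Nature draws a uniform test state and selects it if it is open. In all other cases it selects $s_0$. Write $P$ for the resulting probability. The *record* of play lists the actions, states and payoffs, and indicates which stages were hits.

Among the first $t$ stages, let $\alpha_t(i)$ count those with an action above $i$ at $s_0$, and let $\beta_t(i)$ count those with an action above $i$ at a test state. The plan is to show that the agent can rarely play above a candidate until he has evidence about it, and that he obtains evidence about few candidates.

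*Candidates without evidence.* Say that a candidate $i<d$ is *exposed* once the record contains a play of $i$ and a hit at the same test state. Let $P_i$ be defined like $P$, except that $i$ is low exactly at the unarmed test states.

A record in which $i$ is not exposed has the same probability under $P$ and $P_i$. To see this, condition on the keys. The probabilities of both players' choices are determined by the record. At each test state the payoffs reveal which of the candidates played there are low and, if there was a hit, whether the state is armed. They never reveal both the bit of $i$ and the armed bit. Under either measure, the revealed bits are therefore independent and fair.

Call $i$ *overrun* if, for some $t\le T$, it is not exposed in the first $t$ stages and $\alpha_t(i)>\delta T$. Under $P_i$ this implies $\mathrm{Err}_T>\delta T$, by (P1). Summing over the minimal records in which it happens gives

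$$P(i\text{ is overrun})\le\delta.\tag{10}$$

*Regular records.* Put $Z=5\kappa n^{3/2}$, and note that $Z\le\delta T$. Call the record of the first $t$ stages *regular* if:

1. $\alpha_t(d)\le\delta T$;
2. $\beta_t(i)\le Z$ for every $i\le d$ with $\alpha_t(i)\le\delta T$;
3. at most $n/4$ probes have been played at each test state.

Let $\mathcal R$ be the event that the record is regular for every $t\le T$. We claim that $P(\mathcal R)\ge0.99-\delta$.

Let $X$ be a set of actions, let $Y$ be a set of test states, and put $p'=p|Y|/(n-1)$. Let $\xi_t$ and $\zeta_t$ count the stages up to $t$ in $X\times Y$ and in $X\times\{s_0\}$, respectively. Since $e^{-4p'}\le1-3p'$, playing an action in $X$ multiplies $\exp(\xi_t-4p'\zeta_t)$ in conditional expectation by at most

$$1+(e-1)p'-3p'(1-p)\le1.$$

Other actions leave it unchanged. By the maximal inequality for nonnegative supermartingales, $\xi_t\le4p'\zeta_t+\ln(200n)$ for all $t$, except with probability $1/(200n)$.

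Apply this for each $i\le d$, with $X$ the actions above $i$ and $Y$ all test states. Apply it also for each single test state, with $X$ the probes. There are at most $2n$ applications. Condition 1 holds for all $t\le T$ with probability at least $1-\delta$, by (8). Since $p\delta T\le\kappa n^{3/2}$ and $n\ge n_0$, conditions 2 and 3 then follow, which proves the claim.

*Few candidates are exposed.* Condition on a regular record of the first $t-1$ stages and on the choice of a probe at stage $t$. The key of an open state is uniform among the probes not yet tried there, and there are at least $n/4$ of these. So a hit at any given test state has probability at most $4p/(n(n-1))$.

Let $f$ be the least $i$ with $\alpha_{t-1}(i)\le\delta T$. A candidate that first becomes exposed at stage $t$ and is not overrun must be at least $f$. Nature never returns to a state after a hit, so stage $t$ is a hit, and the candidate was played earlier at $S_t$. Either the candidate is $f$, or that earlier play is counted in $\beta_{t-1}(f)\le Z$. The conditional expected number of such candidates is thus at most

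$$\frac{4p}{n(n-1)}\,(n-1+Z).$$

Sum over $t$ and use (9). The expected number of candidates that are exposed by stage $T$ and not overrun, counted on the event $\mathcal R$, is at most

$$\frac{16p\delta T}n\left(1+\frac Z{n-1}\right)\le16\kappa\sqrt n\,(1+6\kappa\sqrt n)\le\frac{d-1}{100}.$$

By averaging and (10), there is a candidate $i<d$ such that, with probability at least $0.98-2\delta\ge0.9$, the event $\mathcal R$ holds and $i$ is neither overrun nor exposed by stage $T$. In that case $\alpha_T(i)+\beta_T(i)\le2\delta T$. Hence the agent plays candidates smaller than $d$ in at least $T/2$ stages.

*These plays produce errors.* The same bound on hits shows that their expected number, counted on $\mathcal R$, is at most $16\kappa\sqrt n$. By Markov's inequality, the probability that $\mathcal R$ holds and there are more than $(n-1)/10$ hits is at most $0.1$.

For each candidate smaller than $d$, the number of armed states at which it is low is binomial with parameters $n-1$ and $1/4$. By Hoeffding's inequality, all these numbers are at least $(n-1)/5$, except with probability $ne^{-(n-1)/200}\le0.1$.

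So with probability at least $1/2$, there are at least $T/2$ stages whose action is low at $(n-1)/10$ or more open armed states. Given the initial draws, the past and the action, such a stage is an error with probability at least $p/10$, by (P2). Therefore $E[\mathrm{Err}_T]\ge pT/40>2\delta T$, contrary to (8). □

**Proof of Theorem 4.1:** For $n\ge n_0$, the stage $K$ exceeds the value of $T$ in each of the three examples, and the largest of these is $\Omega(R(n,\delta))$. For $n<n_0$ we have $R(n,\delta)\le n\delta^{-2}(2n_0+\ln(1/\delta))$, so Example 1 suffices. □

## 5. Discussion

Theorems 3.1 and 4.1 determine the rate in the two parameters used by Monderer and Tennenholtz (1997). They hold equally for the minmax regret criterion, since additive regret for a payoff function $v$ is the logarithm of the ratio for $u=e^v$. The model, the estimates $\hat c_t$, uniform exploration, and the observation that playing a best reply discredits a bad action all come from their paper. The quotas, their analysis and the lower bounds are what we add.

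Most later work on unknown games evaluates the agent by his total payoff. This includes adversarial bandits (Auer, Cesa-Bianchi, Freund, & Schapire, 2002) and matrix games in which the opponent's action is observed (O'Donoghue, Lattimore, & Osband, 2021; Maiti, Jamieson, & Ratliff, 2023). Under that feedback, Ito, Luo, Maiti, Tsuchiya, and Wu (2026) obtain game-dependent logarithmic regret against the pure maximin value, and Zhang (2026) obtains polylogarithmic regret against the mixed value. Those results allow noisy payoffs, which we do not. They do not address criterion (1), under which a surplus at one stage cannot offset an error at another, and an error is defined through payoffs the agent may never see.

Closer in spirit is apple tasting (Helmbold, Littlestone, & Long, 2000; Raman, Subedi, Raman, & Tewari, 2023; Chase & Mehalel, 2025), where a learner must risk one kind of mistake in order to detect another. The square-root mistake bounds of that literature reflect the same tradeoff as the factor $\delta^{-2}$ here, and Example 1 is an argument of that kind. In our problem the agent also acts before seeing the state, and does not know the threshold that defines a mistake. Examples 2 and 3 exploit these features.

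Several of our tools have familiar ancestors. Raising quotas by a constant factor resembles the multiplicative promotion steps of Littlestone (1988) and Clarkson (1995). The union bound over sketches is an Occam argument in the manner of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987). The exponent $3/2$ is a birthday effect: $T$ observations spread over $n$ states yield about $T^2/n$ pairs that share a state, and about $n$ actions must be compared with a best reply that is sampled a $1/n$ fraction of the time.

Two questions remain. Our lower bound uses equally many actions and states, and we have not determined the rate as a function of these two numbers separately. Also, in Example 3 Nature reacts to the agent's past actions, as the model permits, whereas in Examples 1 and 2 it does not. The rate $R(n,\delta)$ is therefore optimal even against fixed sequences of states when $\delta\le\min(2^{-13},(\ln n)/\sqrt n)$. For larger $\delta$, we do not know whether fixed sequences allow faster learning.

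## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*(1), 48–77.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters, 24*(6), 377–380.

Chase, Z., & Mehalel, I. (2025). Deterministic apple tasting. *Conference on Learning Theory*, PMLR 291, 888–923.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM, 42*(2), 488–499.

Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Information and Computation, 161*(2), 85–139.

Ito, S., Luo, H., Maiti, A., Tsuchiya, T., & Wu, Y. (2026). Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

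Maiti, A., Jamieson, K., & Ratliff, L. J. (2023). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

Monderer, D., & Tennenholtz, M. (1997). Dynamic non-Bayesian decision making. *Journal of Artificial Intelligence Research, 7*, 231–248.

O'Donoghue, B., Lattimore, T., & Osband, I. (2021). Matrix games with bandit feedback. *Conference on Uncertainty in Artificial Intelligence*. arXiv:2006.05145.

Raman, V., Subedi, U., Raman, A., & Tewari, A. (2023). Apple tasting: Combinatorial dimensions and minimax rates. arXiv:2310.19064.

Zhang, Y. (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.
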